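# Posterior Contraction for Closed Surface Fitting Through Dimension Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Binette, Pati and Dunson (2020) place a shrinkage prior on the control points of a cyclic tensor product surface and assert that the posterior contracts at the minimax rate, up to a logarithmic factor. We show that their theorem is false as printed: an admissible prior misses the rate at the zero map. We then give an elementary proof of a corrected theorem. It covers every prior they admit and every nonzero surface, provided the noise level is positive and the design density is bounded below. In their integrated loss we obtain the rate for Hölder smoothness $\alpha>1/2$. For $0<\alpha\le 1/2$ we obtain it only in the empirical loss, with a bounded design density. The main observation is that large control points cost as much log prior probability as they add dimensions.

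**Keywords:** Bayesian nonparametrics; Closed surfaces; Posterior contraction; Shrinkage priors; Tensor products.

## 1. Introduction

Once a point cloud has been assigned coordinates on a torus, fitting a closed surface to it is a regression problem with values in $\mathbb R^3$. Binette et al. (2020) expand the surface in the cyclic basis of Róth et al. (2009), with random degrees and a random scale for each row and column of control points. Their main result, Theorem 9, states that the posterior contracts at the rate $N^{-\alpha/(2\alpha+2)}$ times a power of $\log N$.

Their argument, the only one we know of, follows de Jonge and van Zanten (2010) and van der Vaart and van Zanten (2009). It uses reproducing kernel Hilbert spaces, concentration functions, the entropy of analytic functions, Borell's inequality and a general contraction theorem. Two steps are missing. It needs the degrees to exceed about $\exp\{N^{1/(3\alpha+3)}\}$ with prior probability $O(\exp\{-N^{1/(\alpha+1)}\})$, which the assumed polynomial tail does not give. Also, the regression theorem of de Jonge and van Zanten concerns the empirical loss, whereas Theorem 9 concerns the integrated loss.

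Several ideas below come from earlier work. The Fourier coefficients of the basis appear in Binette and Guillotte (2018). Rousseau (2010) and de Jonge and van Zanten (2010) approximate smooth functions by adjusting coefficients to undo the smoothing of a kernel. Our treatment of Bayes' formula goes back to Schwartz (1965) and Ghosal et al. (2000), and the union bound over subspaces is standard in model selection (Birgé and Massart, 2001). Castillo (2008) and Rousseau and Szabó (2017) use upper bounds on small ball probabilities to exclude parameters. Rosa (2025) passes from empirical to integrated loss by matrix concentration. We also use the Hölder inequality of Finner (1992), a known source of concentration bounds (Pelekis et al., 2015).

The printed theorem cannot be proved at full strength, because Proposition 5 refutes it. We prove a corrected version, Theorem 4, using finite-dimensional Gaussian vectors and a direct bound on the likelihood. None of the machinery of the original argument is used. The correction falls short in three cases that we neither prove nor refute: the integrated loss for $\alpha\le1/2$, positive design densities with infimum zero, and noiseless data for which the posterior exists.

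## 2. Outline of the Model

### 2.1. Closed Surface Model

Let $dx$ be the uniform probability measure on the torus $\mathbb T^2$. We observe independent pairs $(x_i,p_i)$, $i=1,\dots,N$, with

$$p_i=S(x_i)+e_i,\qquad x_i=(u_i,v_i)\sim G,\qquad e_i\sim \mathrm N_3(0,\sigma^2I_3),$$

where $e_i$ is independent of $x_i$ and $dG=g\,dx$. The true parameter is $(S_0,\sigma_0)$, and $P_0$ is the corresponding law of the data. The coordinates of $S_0$ lie in the Hölder classes $C^{\alpha_i}(\mathbb T^2)$, and $\alpha=\min(\alpha_1,\alpha_2,\alpha_3)>0$.

### 2.2. The Cyclic Basis

For $j=0,\dots,2n$ let

$$B_j^n(u)=c_n\cos^{2n}\Big(\frac{u-t_j}2\Big),\qquad t_j=-\frac{2\pi j}{2n+1},\qquad c_n=\frac{(2^nn!)^2}{(2n+1)!}.$$

Write $|u-t|$ for distance on the circle. Let $\chi_0=1$, and for $\nu\ge1$ let $\chi_\nu=\sqrt2\cos\nu u$ and $\chi_{-\nu}=\sqrt2\sin \nu u$. The basis is localized in both space and frequency.

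**Lemma 1** *We have*

$$0\le B_j^n(u)\le n^{-1/2}e^{-n|u-t_j|^2/4},\tag{1}$$

$$B_j^n(u)=\frac1{2n+1}\sum_{|\nu|\le n}\lambda_{n,\nu}e^{\mathrm i\nu(u-t_j)},\qquad e^{-6\nu^2/n}\le\lambda_{n,\nu}\le e^{-\nu^2/(2n)}.\tag{2}$$

*Moreover, for an orthogonal map $d\mapsto\hat d$ of $\mathbb R^{2n+1}$,*

$$\sum_jd_jB_j^n=(2n+1)^{-1/2}\sum_{|\nu|\le n}\lambda_{n,\nu}\hat d_\nu\chi_\nu.\tag{3}$$

In particular, the $B_j^n$ sum to one and each has mean $1/(2n+1)$. To *truncate $B_j^n$ at level $z$* is to delete its frequencies $|\nu|>4\sqrt{nz}$. By (2), this changes it by at most $e^{-8z}$ uniformly.

### 2.3. Prior for the Control Points

Draw $(n,m)$ from a distribution $\Pi_{n,m}$ on $\{1,2,\dots\}^2$. Then draw independent variables $\tau_j\sim\mathrm{Ga}(\gamma_n,\beta)$, $\xi_k\sim\mathrm{Ga}(\gamma_m,\beta)$ and $Z_{jk}\sim\mathrm N_3(0,I_3)$, and set

$$S=\sum_{j=0}^{2n}\sum_{k=0}^{2m}a_jb_kZ_{jk}\,B_j^n\otimes B_k^m,\qquad a_j=\tau_j^{-1/2},\quad b_k=\xi_k^{-1/2}.\tag{4}$$

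The sequence $\gamma_n$ is positive and nondecreasing. Independently, $\sigma$ has a density on $[0,L]$ that is bounded away from zero. We write $\Pi$ for the whole prior, $\Pi_\theta$ for the prior given $\theta=(n,m,a,b)$, and $J=(2n+1)(2m+1)$.

## 3. Prior Support and Posterior Convergence Rates

### 3.1. Notation

The norms $\|\cdot\|_2$, $\|\cdot\|_G$ and $\|\cdot\|_N$ are the $L_2$ norms for $dx$, for $G$ and for the empirical measure of the $x_i$. Euclidean norms are written $|\cdot|$. The space $\mathcal V_{q,q'}$ consists of the trigonometric polynomials of degree at most $q$ in $u$ and $q'$ in $v$, understood coordinatewise for surfaces. The likelihood ratio of $(S,\sigma)$ to $(S_0,\sigma_0)$ is $R$. Put

$$\ell=\log N,\qquad K=\lceil N^{1/(2\alpha+2)}\rceil,\qquad D=K^2\ell^5,\qquad\Delta=D\ell^7 .$$

Throughout, $N$ is large. Positive constants $c,C$ may depend on the prior, the truth and $G$, but never on $N$ or $\theta$. Except in the counterexamples, we assume

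$$\gamma_n=O(\log^3n),\qquad-\log\Pi_{n,n}=O(n\log^4n),\qquad\inf g>0,\qquad0<\sigma_0\le L.\tag{5}$$

The second condition is weaker than the condition $e^{-rn-sm}\le\Pi_{n,m}\le(nm)^{-3}$ of Binette et al. (2020). The third holds for every continuous, nowhere vanishing density.

### 3.2. Support

By (2), control points of moderate size resolve frequencies up to about $\sqrt n$. We therefore approximate $S_0$ with degrees $n=m=K^2$.

**Lemma 2** *We have $\Pi(\|S-S_0\|_\infty\le CK^{-\alpha})\ge\exp(-CK^2\ell^4)$. Consequently $P_0(\int R\,d\Pi\ge e^{-D})\to1$.*

### 3.3. Rate of Convergence of the Posterior

**Definition 3** *The posterior contracts at the rate $\epsilon_N$ in a norm $\|\cdot\|$ if, for all large $M$,*

$$\Pi\big(\|S-S_0\|^2+|\sigma-\sigma_0|^2>M\epsilon_N^2\mid\text{data}\big)\to0\quad\text{in }P_0\text{-probability}.$$

**Theorem 4** *Assume (5), let $S_0\not\equiv0$, and put $\epsilon_N=N^{-\alpha/(2\alpha+2)}\log^6N$.*

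*(a) If $\alpha>1/2$, the posterior contracts at the rate $\epsilon_N$ in $\|\cdot\|_G$.*

*(b) If $g$ is bounded, it contracts at the rate $\epsilon_N$ in $\|\cdot\|_N$ for every $\alpha>0$.*

*Both statements also hold for $S_0\equiv0$ if $\Pi_{n,m}\le Ce^{-c(n+m)}$.*

Independent Poisson priors on the degrees, conditioned to be positive, satisfy both conditions on $\Pi_{n,m}$. Under polynomial tails the zero map has to be excluded.

**Proposition 5** *Let $\Pi_{n,m}=\zeta(3)^{-2}(nm)^{-3}$, $\gamma_n=\log^3(n+1)$ and $\beta=1$. Let $\sigma$ be uniform on $[0,2]$ and let $G$ be uniform. If $S_0\equiv0$ and $\sigma_0=1$, then $\Pi(\|S\|_G^2\le N^{-0.95}\mid\text{data})\to0$ in probability.*

This prior meets the hypotheses of the printed theorem with $r=s=3$. The zero map is geometrically degenerate, but it belongs to the class in that theorem for every $\alpha$. For $\alpha=20$ the asserted squared rate is $N^{-20/21}\log^{2t}N=o(N^{-0.95})$, so the assertion fails for every $t$.

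The value $\sigma_0=0$ cannot be admitted in general either. A torus of revolution lies in the 27-dimensional model $n=m=1$. For noiseless data from it, the denominator in Bayes' formula is at least a positive multiple of $\int_0^{L}\sigma^{27-3N}d\sigma$, which is infinite for $N\ge10$.

Theorem 4 follows from Lemma 2 and two more lemmas. The first bounds the degrees, and the second counts dimensions.

**Lemma 6** *If $S_0\not\equiv0$ or $\Pi_{n,m}\le Ce^{-c(n+m)}$, then $\Pi(\sqrt J>D\ell^5\mid\text{data})\to0$ in probability.*

**Lemma 7** *Suppose that $\alpha>1/2$ or that $g$ is bounded. For all designs in an event of probability tending to one, there is a set $\mathcal F$ of parameters with the following properties.*

*(i) $\Pi(\mathcal F^c\cap\{\sqrt J\le D\ell^5,\ \|S\|_N\le N\})\le2e^{-2D}$.*

*(ii) If $\alpha>1/2$, then $\|S-S_0\|_G\le2\|S-S_0\|_N+CK^{-\alpha}$ on $\mathcal F$.*

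*(iii) There are at most $e^\Delta$ subspaces of $\mathbb R^{3N}$, each of dimension at most $C\Delta$, such that on $\mathcal F$ the vector $(S(x_i))_i$ is within Euclidean distance $N^{-1/2}$ of one of them.*

All proofs are in Appendix A.

## 4. Discussion

The theorem needs no growth of $\gamma_n$ and, for nonzero surfaces, no upper bound on $\Pi_{n,m}$. The data penalize large degrees, because a surface with many nearly independent patches rarely has the signs of $S_0$. They penalize large scales, because a surface with large scales is rarely of moderate size.

In part (a), the essential use of $\alpha>1/2$ is Lemma 7(ii). Our bound on the number of active frequencies is $D^{3/2}$ up to logarithms, and it must be smaller than $N$ for the design to control the surface between observations. Rougher surfaces would need finer control of the largest scales.

## Appendix A.

Besides standard scalar tail bounds, we use three published results.

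- **Jackson's theorem** (Timan, 1963, §5.3). There is $S_K\in\mathcal V_{K,K}$ with $\|S_K-S_0\|_\infty\le CK^{-\alpha}$.
- **Anderson's inequality** (Anderson, 1955). Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.
- **A sampling inequality** (Cohen et al., 2013, Theorem 1). If $\|f\|_\infty^2\le\kappa\|f\|_G^2$ on a finite-dimensional space $V$, then $\|f\|_G\le2\|f\|_N$ on $V$, except with probability at most $2\dim(V)e^{-N/(10\kappa)}$.

We also use two facts about Bayes' formula. For a set $F$ of parameters, possibly depending on the design, Fubini's theorem gives

$$E_0\Big(\int_FR\,d\Pi\ \Big|\ x_1,\dots,x_N\Big)=\Pi(F).\tag{6}$$

For a nonrandom set $A$, let $Q_A$ be the law of the data under $\Pi(\cdot\mid A)$. Then $\int R\,d\Pi\ge\Pi(A)\,dQ_A/dP_0$ and $E_0\log^+(dP_0/dQ_A)\le1+\mathrm{KL}(P_0,Q_A)$. Markov's inequality gives

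$$\log\int R\,d\Pi\ge\log\Pi(A)-O_P\{1+\mathrm{KL}(P_0,Q_A)\}.\tag{7}$$

***Proof of Lemma 1.*** Inequality (1) follows from $\binom{2n}n\ge4^n/(2\sqrt n)$ and $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$. The binomial theorem gives the expansion (2) with

$$\lambda_{n,\nu}=\binom{2n}{n+\nu}\Big/\binom{2n}n=\prod_{i=1}^{|\nu|}\frac{n-i+1}{n+i}.$$

The $i$th factor is at most $e^{-(2i-1)/(2n)}$, and it is at least $e^{-2(2i-1)/n}$ if $i\le n/2$. For $|\nu|>n/2$ use $\lambda_{n,\nu}\ge4^{-n}\ge e^{-6\nu^2/n}$. Finally, (3) holds with the discrete Fourier transform $\hat d_\nu=(2n+1)^{-1/2}\sum_jd_j\chi_\nu(t_j)$. ■

***Proof of Lemma 2.*** Consider the event that $n=m=K^2$ and all $\tau_j,\xi_k$ lie in $[1/n,2/n]$. Since $\gamma_1\le\gamma_n\le C\ell^3$, the gamma density is at least $e^{-C\ell^4}$ on this interval. The event therefore has probability at least $\exp(-CK^2\ell^4)$. Fix $\theta$ in it.

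We have $\lambda_{n,\nu}\ge e^{-6}$ for $|\nu|\le K$. By (3), $S_K$ has control points $d^*$ with $|d^*|\le Cn$, so $\sum\tau_j\xi_k|d^*_{jk}|^2\le C$. Shifting the Gaussian density by $d^*$ and using the symmetry of the ball gives

$$\Pi_\theta(\|S-S_K\|_\infty\le1/N)\ge e^{-C}\,\Pi_\theta(\|S\|_\infty\le1/N).$$

By Anderson's inequality, we may raise every $a_jb_k$ to $n$ on the right. Then (3) gives $\|S\|_\infty\le\sum\lambda_{n,\nu}\lambda_{n,\nu'}|\hat Z_{\nu\nu'}|$, a sum of at most $N^2$ terms with independent standard normal vectors $\hat Z_{\nu\nu'}$. The sum is at most $1/N$ if $|\hat Z_{\nu\nu'}|\le N^{-4}$ for $|\nu|,|\nu'|\le K\ell$ and $|\hat Z_{\nu\nu'}|\le N$ otherwise. This has probability at least $\exp(-CK^2\ell^3)$, proving the first claim.

For the second, apply (7) to $A=\{\|S-S_0\|_\infty\le CK^{-\alpha},\ |\sigma-\sigma_0|\le1/N\}$. By convexity, $\mathrm{KL}(P_0,Q_A)\le CNK^{-2\alpha}\le CK^2$. ■

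***Proof of Lemma 6.*** Under an exponential tail the event has prior probability at most $e^{-2D}$, so (6) and Lemma 2 suffice. Otherwise suppose, without loss of generality, that the first coordinate $S_0^1$ is not identically zero.

*Step 1: a single test.* Let $\psi(y)=ye^{-y^2/2}$. Its convolution with $\mathrm N(0,\sigma^2)$ is

$$\psi_\sigma(y)=(1+\sigma^2)^{-3/2}y\,e^{-y^2/(2+2\sigma^2)}.$$

This function is odd and 1-Lipschitz, with $|\psi_\sigma|\le1$ and $\int_{\mathbb R}\psi_\sigma^2\le1$. Put $s=\operatorname{sign}S_0^1$ and

$$T(f,\sigma)=\int s(x)\psi_\sigma\{f(x)\}\,dx,\qquad\hat T=\frac1N\sum_i\frac{s(x_i)\psi(p_i^1)}{g(x_i)},\qquad\delta=\frac{T(S_0^1,\sigma_0)}3>0.$$

Under $(S,\sigma)$, the statistic $\hat T$ averages bounded independent variables with mean $T(S^1,\sigma)$. Hence $P_0(\hat T\ge2\delta)\to1$, and Hoeffding's inequality gives

$$E_0\Big[1\{\hat T\ge2\delta\}\int_{\sqrt J>D\ell^5}R\,d\Pi\Big]\le e^{-cN}+\sup_{\sigma,\ \theta:\sqrt J>D\ell^5}\Pi_\theta\{T(S^1,\sigma)>\delta\}.$$

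The right side is at most $2e^{-2D}$, and Lemma 2 finishes the proof, once we show that for large $J$

$$\Pi_\theta\{T(S^1,\sigma)>\delta\}\le\exp(-c\sqrt J/\log^3J).\tag{8}$$

*Step 2: each control point has little influence.* Write $S^1(x)=\sum_\iota w_\iota(x)Z_\iota$, where $\iota=(j,k)$, $w_\iota=a_jb_kB_j^n\otimes B_k^m$ and the $Z_\iota$ are independent standard normal variables. Define

$$I(x)=\{\iota:w_\iota(x)\ge J^{-2}\},\qquad W(x)=\sum_{\iota\in I(x)}w_\iota(x)Z_\iota,$$

$$w^*(x)=\max\{1,\max_\iota w_\iota(x)\},\qquad H(x)=\log\{J^3w^*(x)\}.$$

For $u\in(0,\pi)$, the function $y=-2n\log\cos(u/2)$ has derivative $n(e^{y/n}-1)^{1/2}\ge\sqrt{ny}$. For uniform $u$ it therefore has density at most $1/(\pi\sqrt{ny})$. Convolving two such bounds shows that $\log w_\iota(x)$ has density at most $1/(\pi\sqrt{nm})\le J^{-1/2}$ under $dx$, whatever the scales are.

When $\iota\in I(x)$ we have $H(x)\ge\log\{J^3w_\iota(x)\}\ge1$. Splitting according to whether this logarithm exceeds $\sqrt J$ gives

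$$\int_{\{x:\iota\in I(x)\}}\frac{dx}{H(x)}\le\frac1{\sqrt J}\int_1^{\sqrt J}\frac{dy}y+\frac1{\sqrt J}\le\frac{\log J}{\sqrt J}.$$

Thus the measure $d\mu=\sqrt J\,dx/\{H(x)\log J\}$ gives mass at most one to each set $\{x:\iota\in I(x)\}$.

*Step 3: Hölder's inequality.* Let $\eta=\log^{-2}J$ and $F_x=\eta H(x)s(x)\psi_\sigma\{W(x)\}$. Finner's inequality states that

$$\log E\exp\int F_x\,d\mu\le\int\log Ee^{F_x}\,d\mu.\tag{9}$$

To verify it, integrate out the $Z_\iota$ one at a time. Hölder's inequality applies at each stage, because the $x$ for which $F_x$ involves $Z_\iota$ have total mass at most one.

The variable $F_x$ is symmetric. Also $E\psi_\sigma\{W(x)\}^2\le1/w^*(x)$, since $W(x)$ has density at most $1/w^*(x)$ whenever $w^*(x)>1$. Using $\cosh y\le1+y^2e^{|y|}$,

$$\log Ee^{F_x}\le\frac{\eta^2H^2e^{\eta H}}{w^*}=\eta^2H\,(3\log J+\log w^*)J^{3\eta}(w^*)^{\eta-1}\le C\eta^2H\log J.$$

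With $\kappa=\sqrt J/\log^3J$, inequality (9) becomes $\log Ee^{\kappa T(W,\sigma)}\le C\kappa/\log J$. So $T(W,\sigma)>\delta/2$ has probability at most $e^{-\kappa\delta/4}$ for large $J$. Finally, $|T(S^1,\sigma)-T(W,\sigma)|\le\max_\iota|Z_\iota|/J$, which exceeds $\delta/2$ with probability at most $2Je^{-\delta^2J^2/8}$. This proves (8). ■

***Proof of Lemma 7.*** With probability tending to one,

$$\|f\|_G\le2\|f\|_N\quad\text{for all }f\in\mathcal V_{q,q'}+\mathcal V_{K,K}\text{ and all }q,q'\ge1\text{ with }qq'\le N/\ell^2.\tag{10}$$

Indeed, there are at most $N^2$ such spaces, and the sampling inequality applies to each with $\kappa=\dim(V)/\inf g\le CN/\ell^2$. If $g$ is bounded, we may also assume that every coordinate strip of width $w\ge\ell^2/N$ contains at most $CNw$ design points. This follows from Chernoff's bound on a grid of strips of width about $\ell^2/N$. Fix such a design, and consider only degrees with $\sqrt J\le D\ell^5$, so that $J\le N^2$.

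A *level* is one of the numbers $z=\ell^2,2\ell^2,4\ell^2,\dots$, and row $j$ has level $z$ if $e^z\le a_j<e^{2z}$. Among the rows of level $z$, greedily choose a maximal set $\mathcal R_z$ whose nodes $t_j$ are at least $\sqrt{z/n}$ apart. Put

$$r_z=\Big\lfloor\min\Big\{m,\ \frac{\sqrt{mz}}4,\ \frac N{\ell^4\sqrt n}\Big\}\Big\rfloor\ge1.$$

At least one of the following holds:

$$\min(m,4\sqrt{mz})\le32r_z\qquad\text{or}\qquad N/\sqrt n\le2\ell^4r_z.\tag{11}$$

All definitions and arguments for rows apply to columns with $n$ and $m$ exchanged.

*Step 1: the cost of large scales.* We claim that if all $b_k\ge1/N$, then

$$\Pi_\theta(\|S\|_N\le N)\le\exp(-zr_z|\mathcal R_z|).\tag{12}$$

For a real array $y$ let $f_y=\sum_{j\in\mathcal R_z}\sum_{|\nu|\le r_z}y_{j\nu}B_j^n\otimes\chi_\nu$. The Gram matrix of $(B_j^n)_{j\in\mathcal R_z}$ has diagonal entries at least $(2n+1)^{-2}\ge9N^{-4}$. By (1), its other entries are at most $e^{-z/16}\le e^{-\ell^2/16}$. Hence $\|f_y\|_2\ge N^{-2}|y|$. Truncating each $B_j^n$ at level $\ell^2$ changes $f_y$ by at most $2Ne^{-8\ell^2}|y|$ and puts it in $\mathcal V_{4\ell\sqrt n,\,r_z}$, where (10) applies. Therefore

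$$\|f_y\|_N\ge N^{-3}|y|.$$

In the rows of $\mathcal R_z$ we have $a_jb_k\ge e^z/N$. Split off from each of these control points an independent Gaussian part with standard deviation $e^z/N$, and apply (3) in $v$. This shows that $S^1$ is distributed as $f_Y$ plus an independent term, where the $Y_{j\nu}$ are independent normal variables with standard deviations

$$e^zN^{-1}(2m+1)^{-1/2}\lambda_{m,\nu}\ge e^{5z/8}N^{-2}.$$

Given the independent term, the event $\|S^1\|_N\le N$ confines $Y$ to a set of diameter at most $2N^4$. Its probability is thus at most $(N^6e^{-5z/8})^{(2r_z+1)|\mathcal R_z|}$. Since $z\ge\ell^2$, this proves (12).

Define $\mathcal F$ by the conditions $\sqrt J\le D\ell^5$, $\min(a_j,b_k)\ge1/N$ and $|Z_{jk}|\le N$ for all $j,k$, together with

$$zr_z|\mathcal R_z|\le2D\quad\text{at every level, for rows and for columns.}\tag{13}$$

Since $\Pi(\tau_j>N^2\mid n)\le2^{\gamma_n}e^{-\beta N^2/2}$, the conditions on $a,b,Z$ fail with probability at most $e^{-N}\le e^{-2D}$. If the conditions on $a,b$ hold and (13) fails, (12) gives $\Pi_\theta(\|S\|_N\le N)\le e^{-2D}$. This proves (i).

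*Step 2: the number of frequencies.* Let $\alpha>1/2$. On $\mathcal F$, any level occupied by a row satisfies

$$\sqrt{nz}\,r_z\le\sqrt{nm}\sqrt{zr_z}\le2D^{3/2}\ell^5\le N^{1-c}.\tag{14}$$

This rules out the second alternative in (11), so the first holds at every occupied level.

Let $z$ be the highest level occupied by a row or column, say by a row. If none is occupied, take $z=\ell^2$. All control points have norm at most $Ne^{4z}$. Truncating both bases at level $z$ changes $S$ by at most $3JNe^{-4z}\le1/N$. The result $f$ lies in $\mathcal V_{q,q'}$ with $q=4\sqrt{nz}$ and $q'=\min(m,4\sqrt{mz})$. We have $qq'\le N/\ell^2$ by (11) and (14), or by $qq'\le16\Delta$ if no level is occupied. Applying (10) to $f-S_K$ proves (ii).

*Step 3: the dimension added by large scales.* First take the terms of (4) with $a_j,b_k<e^{\ell^2}$. Truncation at level $\ell^2$ puts them all in one space of dimension at most $C\ell^2\sqrt J\le C\Delta$.

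For any other term suppose, by symmetry, that $a_j\ge b_k$, and let $z$ be the level of row $j$. The control point has norm at most $Ne^{4z}$. By maximality, $|t_j-t|\le\sqrt{z/n}$ for the node $t$ of some row in $\mathcal R_z$. We claim that on the design $B_j^n\otimes B_k^m$ is uniformly within $Ce^{-8z}$ of a space of dimension at most $C\ell^4zr_z$ determined by $(n,m,z,t)$.

- Suppose the first alternative in (11) holds. Truncate both factors at level $z$, and expand the first in $t_j$ about $t$ with $\rho=\lceil40z\rceil$ Taylor terms. Each remaining frequency has $|\nu|\,|t_j-t|\le4z$, so by (2) the remainder is at most $(4z)^\rho/\rho!\le e^{-8z}$. The first factor now lies in a fixed span of $\rho$ functions, and the second has degree at most $32r_z$.
- Otherwise the second alternative holds. Then $\alpha\le1/2$ by Step 2, so $g$ is bounded. By (1), $B_j^n\le e^{-9z}$ outside the strip $|u-t|\le7\sqrt{z/n}$. This strip contains at most $CN\sqrt{z/n}\le C\ell^4zr_z$ design points. Take the vectors supported on those points.

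Add up all these spaces, in each of the three coordinates. By (13), at most $C\ell$ levels are occupied and each contributes dimension at most $C\ell^4D$. The sum has dimension at most $C\Delta$, and it approximates $S$ at every design point within $CJNe^{-4\ell^2}\le1/N$.

The sum is determined by $n$, $m$ and the list of selected rows and columns with their levels. By (13), this list has at most $\sum_z4D/z\le D$ entries, each with at most $N^3$ possible values. There are therefore at most $N^4(N^3+1)^D\le e^\Delta$ such spaces, which proves (iii). ■

***Proof of Theorem 4.*** By Lemmas 2, 6 and 7(i), together with (6), the posterior concentrates on $\mathcal F\cup\{\|S\|_N>N\}$. We bound $R$ uniformly on this set, on an event of probability tending to one.

Let $\mathbf e\in\mathbb R^{3N}$ be the noise and $\mathbf h=(S(x_i)-S_0(x_i))_i$. Adjoin $(S_0(x_i))_i$ to each subspace in Lemma 7(iii). By the bound $P(\chi^2_k>y)\le2^{k/2}e^{-y/4}$ and a union bound, the projection of $\mathbf e$ on each subspace has squared norm at most $C\Delta$. Also $|\mathbf e|\le C\sqrt N$. Hence on $\mathcal F$,

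$$2\langle\mathbf e,\mathbf h\rangle\le C\sqrt\Delta\,(|\mathbf h|+1)+C\le|\mathbf h|^2/2+C_1\Delta.$$

The final bound also holds when $\|S\|_N>N$, since then $|\mathbf h|\ge4|\mathbf e|$.

Define $\hat\sigma>0$ by $3N\hat\sigma^2=|\mathbf e|^2-C_1\Delta$. Then $N(\hat\sigma-\sigma_0)^2=O_P(1+\Delta^2/N)=o_P(\Delta)$ and $|\mathbf e-\mathbf h|^2\ge3N\hat\sigma^2+|\mathbf h|^2/2$. With $\varphi(\sigma)=\log\sigma+\hat\sigma^2/(2\sigma^2)$, the Gaussian likelihood satisfies

$$\log R\le-\frac{|\mathbf h|^2}{4L^2}-3N\{\varphi(\sigma)-\varphi(\sigma_0)\}+C\Delta.$$

From $\varphi'(\sigma)=(\sigma-\hat\sigma)(\sigma+\hat\sigma)/\sigma^3$ we get $\varphi(\sigma)-\varphi(\hat\sigma)\ge c(\sigma-\hat\sigma)^2$ on $(0,L]$, and $\varphi(\sigma_0)-\varphi(\hat\sigma)\le C(\sigma_0-\hat\sigma)^2$. Therefore

$$\log R\le-cN\big(\|S-S_0\|_N^2+|\sigma-\sigma_0|^2\big)+C\Delta.$$

Since $\int R\,d\Pi\ge e^{-D}$ and $D\le\Delta\le4N\epsilon_N^2$, the posterior contracts at the rate $\epsilon_N$ in $\|\cdot\|_N$ under the hypotheses of either part. This proves (b). It also shows that the posterior concentrates on $\mathcal F$, so (a) follows from Lemma 7(ii). ■

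***Proof of Proposition 5.*** Let $F=\{\|S\|_2^2\le N^{-0.95}\}$. By (6) and (7), it suffices to show that $\Pi(F)\le C\ell N^{-3.6}$, and to find $A$ with $\Pi(A)\ge cN^{-3.5}$ and $\mathrm{KL}(P_0,Q_A)\le C$.

*Step 1: the set $F$.* We have $\Pi(nm>N^{1.8})\le C\ell N^{-3.6}$. For $nm\le N^{1.8}$, all $\tau_j,\xi_k$ are at most $\ell^4$, except with probability at most $CN^22^{8\ell^3}e^{-\ell^4/2}\le N^{-4}$. Fix such a $\theta$, so that $a_jb_k\ge\ell^{-4}$.

The three coordinates of $S$ have $r\ge\max(27,\sqrt{nm})$ Fourier coefficients with $|\nu|\le\sqrt n$ and $|\nu'|\le\sqrt m$. Split off Gaussian parts of standard deviation $\ell^{-4}$ and use (2) and (3). The joint density of these coefficients is then at most $(C\ell^8nm)^{r/2}$. A ball of squared radius $y$ in $\mathbb R^r$ has volume at most $(Cy/r)^{r/2}$, so

$$\Pi_\theta(F)\le\big(C\ell^8N^{-0.95}\sqrt{nm}\big)^{r/2}.$$

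If $nm\le N$, the base is at most $N^{-0.4}$ and $r\ge27$. Otherwise the base is at most $N^{-0.04}$ and $r\ge\sqrt N$. In both cases $\Pi_\theta(F)\le N^{-4}$.

*Step 2: the set $A$.* Let $A$ be the event that $n,m\in[N^{3/4},2N^{3/4}]$, all $\tau_j,\xi_k\ge1$, and $1\le\sigma^2\le1+N^{-1/2}$. For these degrees $\Pi(\tau_j<1\mid n)\le1/\Gamma(\gamma_n+1)=o(1/N)$, and likewise for $\xi_k$. Hence $\Pi(A)\ge cN^{-3.5}$.

Fix $(\theta,\sigma)\in A$, and let $\Sigma(x,x')$ be the covariance function of $S^1$. Lemma 1 gives

$$0\le\Sigma\le(nm)^{-1/2}\le N^{-3/4},\qquad\iint\Sigma\,dx\,dx'\le J^{-1}\le N^{-3/2}.$$

Integrate out the control points. Given the design, the three coordinates of the data are independent $\mathrm N(0,I+U)$ vectors, where $U=(\sigma^2-1)I+(\Sigma(x_i,x_{i'}))_{i,i'}$ is positive semidefinite. Since $\log(1+y)-y/(1+y)\le y^2/2$ for $y\ge0$, the divergence from $P_0$ to this law is at most

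$$\tfrac34E\operatorname{tr}U^2\le\tfrac34\big\{N(2N^{-1/2})^2+N^2N^{-9/4}\big\}\le4.$$

Convexity gives $\mathrm{KL}(P_0,Q_A)\le4$. ■

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

O. Binette and S. Guillotte. Bayesian nonparametrics for directional statistics. arXiv:1807.00305, 2018.

O. Binette, D. Pati, and D. B. Dunson. Bayesian closed surface fitting through tensor products. *Journal of Machine Learning Research*, 21(119):1–26, 2020.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.

I. Castillo. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2:1281–1299, 2008.

A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13:819–834, 2013. Corrected version: arXiv:1111.4422.

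R. de Jonge and J. H. van Zanten. Adaptive nonparametric Bayesian inference using location-scale mixture priors. *The Annals of Statistics*, 38(6):3300–3320, 2010.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *The Annals of Probability*, 20(4):1893–1901, 1992.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *The Annals of Statistics*, 28(2):500–531, 2000.

C. Pelekis, J. Ramon, and Y. Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

P. Rosa. $L^2$-posterior contraction rates for Gaussian process and random series priors in Bayesian nonparametric regression models. arXiv:2512.20503, 2025.

Á. Róth, I. Juhász, J. Schicho, and M. Hoffmann. A cyclic basis for closed curve and surface modeling. *Computer Aided Geometric Design*, 26(5):528–546, 2009.

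J. Rousseau. Rates of convergence for the posterior distributions of mixtures of betas and adaptive nonparametric estimation of the density. *The Annals of Statistics*, 38(1):146–180, 2010.

J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *The Annals of Statistics*, 45(2):833–865, 2017.

L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26, 1965.

A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon Press, 1963.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *The Annals of Statistics*, 37(5B):2655–2675, 2009.
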